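# Sharp Residual Bounds for the Truncated Conjugate Residual Step in a Trust Region

Claude

*Autonomous unpublished manuscript*

**Abstract:** Some trust region methods require a trial step that lies in the ball, gives Cauchy decrease, and also reduces the Newton residual by a fixed factor. We ask how close a Krylov solver stopped at the boundary comes to $\rho_*$, the smallest relative residual in the ball. For a positive definite model matrix and in exact arithmetic, we determine the worst case of the truncated conjugate residual (MINRES) method. Its boundary step has relative residual at most $\sqrt{\rho_*}$ if $\rho_*\le 1/2$, and at most an explicit number below one for every $\rho_*<1$. For each $\tau>1$, enlarging the radius by an explicit factor $C(\tau)$ lowers this bound to $\tau\rho_*$; for example, $C(2)<1.072$. Both results follow from one inequality, which is independent of the dimension and the condition number, and is sharp at every residual level and for every enlargement factor at least one. Truncated conjugate gradients and the dogleg method admit no bound in terms of $\rho_*$ at the given radius.

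**Key words:** trust region subproblem, inexact Newton condition, conjugate residual method, MINRES, Gauss–Radau quadrature

## 1 Introduction

We study the trust region subproblem
$$\min\ m(s)=g^Ts+\tfrac12 s^TBs,\qquad \text{s.t. } \|s\|\le\Delta, \tag{1.1}$$
where $0\ne g\in R^n$, $B\in R^{n\times n}$ is symmetric, $\Delta>0$, and $\|\cdot\|$ is the Euclidean norm.

An approximate solution is usually judged in one of two ways. Inexact Newton methods [2] require
$$\rho(s):=\frac{\|Bs+g\|}{\|g\|}\le\zeta, \tag{1.2}$$
while trust region methods require
$$m(0)-m(s)\ge\delta\|g\|\min\{\Delta,\|g\|/\|B\|\}, \tag{1.3}$$
where $\zeta,\delta\in(0,1)$. The nonmonotonic algorithm of Mo, Yan and Liu [1] is unusual in requiring both conditions, inside the ball, at every iteration. Its convergence proof uses (1.2) to keep the trial steps away from zero. But the ball contains a step satisfying (1.2) only if $\zeta$ is at least
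$$\rho_*=\min\{\rho(v):\|v\|\le\Delta\}.$$
This raises a question. If such a step exists, does an inexpensive solver find one, possibly with a larger constant that does not depend on $B$?

The same-radius guarantees known to us measure the decrease of the objective. Yuan [5] proved that, for positive definite $B$, the truncated conjugate gradient method of Steihaug [3] and Toint [4] achieves half of the optimal decrease. Carmon and Duchi [6] obtained tight rates for the model minimizer over a Krylov subspace, and projected gradient steps were treated recently in [7]. These results do not give (1.2), and we shall see that the truncated conjugate gradient residual can be arbitrarily large while $\rho_*$ is arbitrarily small. Applying Yuan's theorem to the function $\|Bs+g\|^2$ gives $\rho^2\le(1+\rho_*^2)/2$ for conjugate gradients on the normal equations. That iteration needs two products with $B$ per step, and the bound does not tend to zero with $\rho_*$.

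The natural candidate is the conjugate residual (CR) method [8], which has the same iterates as MINRES when $B$ is positive definite. Fong and Saunders [9] proved its monotonicity properties, and Dahito and Orban [10] developed it as a trust region solver. The regularization theory of Nemirovskii [11] and Hanke [12] controls such iterations up to constant factors, and Hucker, Reiß and Stark [13] compare conjugate gradient and ridge regression paths in the same spirit. These works do not give best constants, or a comparison with $\rho_*$ at the same radius, where no constant factor is possible.

In this paper, we answer the question exactly for positive definite $B$. Define
$$\chi(\zeta)=\begin{cases}\zeta,&0\le\zeta\le\frac12,\\[2pt] 1-4\left(\frac{1-\zeta^2}{3}\right)^{3/2},&\frac12\le\zeta\le1,\end{cases}\qquad
C(\tau)=\begin{cases}\dfrac{\tau^3}{2\sqrt{\tau^2-1}},&1<\tau\le\frac2{\sqrt3},\\[8pt] 2\tau\left(\tau-\sqrt{\tau^2-1}\right),&\tau\ge\frac2{\sqrt3}.\end{cases}\tag{1.4}$$
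Firstly, the CR step truncated at radius $\Delta$ satisfies $\rho(s)^2\le\chi(\rho_*)$. This is smaller than the normal equations bound whenever $\rho_*<\sqrt{37}/8\approx0.76$. Secondly, the CR step truncated at radius $C(\tau)\Delta$ satisfies $\rho(s)\le\tau\rho_*$. Both are best possible, and both follow from Theorem 3.1, which gives the whole trade-off between enlargement and residual.

Bounding quadratic forms by Gauss–Radau rules is classical [14], and was used for Tikhonov residuals in [15]. The polynomial $N$ in Lemma 3.3, and the estimates to the left of its first zero, come from Nemirovskii's argument [11]. Interpolated residual polynomials also appear in [13]. The new ingredient is a set of polynomial minorants that lose nothing in the worst case.

Section 2 states the algorithm and Section 3 proves the residual estimate. Section 4 proves its sharpness and derives the guarantees for the trial step. Section 5 gives numerical values and examples.

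## 2 Algorithm

The following assumption holds in Sections 2–4.

**Assumption 2.1** $B$ is symmetric positive definite, $g\ne0$, and arithmetic is exact.

**Algorithm 2.1** (The truncated CR method [8, 10]).

**Step 0** Choose a radius $\Delta>0$ and a tolerance $\eta\in[0,1)$. Set $s_0=0$, $r_0=d_0=-g$, $j=0$.

**Step 1** Compute $\alpha_j=r_j^TBr_j/\|Bd_j\|^2$, $s_{j+1}=s_j+\alpha_jd_j$ and $r_{j+1}=r_j-\alpha_jBd_j$.

**Step 2** If $\|s_{j+1}\|\ge\Delta$, return the point of norm $\Delta$ on the segment $[s_j,s_{j+1}]$.

**Step 3** If $\|r_{j+1}\|\le\eta\|g\|$, return $s_{j+1}$.

**Step 4** Set $d_{j+1}=r_{j+1}+(r_{j+1}^TBr_{j+1}/r_j^TBr_j)d_j$ and $j=j+1$. Go to Step 1.

**Remark 2.1** Each iteration needs one product with $B$, because $Bd_j$ can be updated from $Br_j$.

**Remark 2.2** Without the stopping tests, $s_j$ minimizes $\rho$ over $\mathcal K_j=\mathrm{span}\{g,Bg,\dots,B^{j-1}g\}$, and $s_{n_0}=-B^{-1}g$, where $n_0=\dim\mathcal K_n$; see [8, 9]. We call the polygon through $s_0,\dots,s_{n_0}$ the *CR path*. Algorithm 2.1 returns a nonzero point of this path.

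## 3 Residual estimate

Fix a point
$$s=(1-\nu)s_{k-1}+\nu s_k,\qquad 1\le k\le n_0,\quad 0<\nu\le1,$$
a number $\beta\in(0,1]$, and a vector $v$ with $\|v\|\le\beta\|s\|$. We want a lower bound on $\rho(v)$ in terms of $\rho(s)$.

We scale so that $\|g\|=1$, and put $L(f)=g^Tf(B)g$. This is a positive linear functional with $L(1)=1$. Write $Bs_j+g=R_j(B)g$, where $\deg R_j\le j$ and $R_j(0)=1$. Let
$$R=(1-\nu)R_{k-1}+\nu R_k,\qquad p(\lambda)=(1-R(\lambda))/\lambda .$$
Then $s=-p(B)g$, $\|s\|^2=L(p^2)$ and $\rho(s)^2=L(R^2)$.

**Lemma 3.1** The polynomial $R$ has $k$ simple positive zeros $\theta_1<\dots<\theta_k$. With $\theta_0=0$, there are weights $w_0,\dots,w_k\ge0$ with sum one such that
$$L(f)=\sum_{i=0}^kw_if(\theta_i)\qquad\text{for all polynomials } f \text{ with }\deg f\le2k-1. \tag{3.1}$$
Moreover, $\rho(s)^2\le w_0<1$.

**Proof** The minimizing property gives $L(\lambda R_jq)=0$ for $\deg q<j$. So $R_0,\dots,R_{n_0}$ are the orthogonal polynomials of a positive measure with $n_0$ support points in $(0,\|B\|]$. Hence $R_j$ has $j$ simple zeros in this interval, and the zeros of consecutive polynomials interlace strictly [14].

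We have $R(0)=1$. At the $i$-th zero of $R_{k-1}$, the value $R=\nu R_k$ has sign $(-1)^i$, and at $+\infty$ the sign of $R$ is $(-1)^k$. This proves the first claim.

Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for $\theta_0,\dots,\theta_k$, and put $w_i=L(\ell_i)$. If $\deg f\le2k$, then $f=\lambda Rq+\sum_if(\theta_i)\ell_i$ with $\deg q\le k-1$. Therefore
$$L(f)-\sum_iw_if(\theta_i)=L(\lambda Rq)=(1-\nu)L(\lambda R_{k-1}q).$$
If $\deg f\le2k-1$, then $\deg q\le k-2$ and the right side vanishes. This gives (3.1).

Suppose that $f$ has degree $2k$ and a positive leading coefficient. Then the leading coefficient of $q$ has sign $(-1)^k$, opposite to that of $R_{k-1}$, so the right side is nonpositive. Taking $f=\ell_i^2$ gives $w_i\ge0$, and taking $f=R^2$ gives $\rho(s)^2\le w_0$. Finally, (3.1) with $f=1$ and $f=\lambda$ gives $\sum_i w_i=1$ and $w_0<1$. ∎

Multiplying $B$ by a positive constant, and dividing $s$ and $v$ by it, changes neither residual. It multiplies all the $\theta_i$ by that constant. We may therefore assume that $\sum_{i\ge1}1/\theta_i=1$. We write
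$$w=w_0,\qquad t_i=1/\theta_i,\qquad t=t_1\in(0,1].$$
Then $R(\lambda)=\prod_i(1-t_i\lambda)$, $p(0)=1$ and $p(\theta_i)=t_i$. For $\sigma>0$, let
$$h(\lambda)=\frac{\sigma^2}{\lambda^2+\sigma^2}.$$

**Lemma 3.2** If $Q$ is a polynomial of degree at most $2k-1$ and $Q\le h$ on $[0,\infty)$, then
$$\rho(v)^2\ge w\big(Q(0)-\beta^2\sigma^2\big)+\sum_{i=1}^kw_i\big(Q(\theta_i)-\beta^2\sigma^2t_i^2\big). \tag{3.2}$$

**Proof** Diagonalizing $B$ shows that $\min_x\{\|Bx+g\|^2+\sigma^2\|x\|^2\}=L(h)$. Thus
$$\rho(v)^2\ge L(h)-\beta^2\sigma^2\|s\|^2\ge L(Q-\beta^2\sigma^2p^2).$$
Now apply (3.1). ∎

Next, we construct two families of minorants $Q$. Let $N(\lambda)=R(\lambda)^2/(1-t\lambda)$, which is a polynomial of degree $2k-1$.

**Lemma 3.3** Let $a\ge3/4$, $\sigma=1/(2a)$ and $\gamma=1-a$. Define
$$Q=\gamma p^2+aN\quad\text{if } a\le1,\qquad\qquad Q=\gamma+aN\quad\text{if } a>1.$$
Then $Q\le h$ on $[0,\infty)$. If also $4a^2(1-a)\le\beta^2$, then
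$$\rho(v)^2\ge1-a(1-w)-\frac{\beta^2}{4a^2}. \tag{3.3}$$

**Proof** Here $h=1/(1+4a^2\lambda^2)$ and $Q(0)=h(0)=1$. We shall use
$$h(\lambda)\ge1-a\lambda\quad(\lambda\ge0),\qquad\qquad \lambda^2h(\lambda)\ge h(1)\ge\gamma\quad(\lambda\ge1). \tag{3.4}$$

**Case 1** $a\le1$ and $\lambda\ge\theta_1$. Note that $\theta_1\ge1$. If $\gamma=0$, then $Q\le0$. If $\lambda=\theta_1$, then $Q=\gamma/\lambda^2\le h$. Otherwise put $A=\lambda^2/\gamma$ and $D=(t\lambda-1)/a>0$. The function $1/(1-a)-4a^2$ increases on $[3/4,1)$ from the value $7/4$. Hence
$$A-D\ge\left(4a^2+\tfrac74\right)\lambda^2-\tfrac43(\lambda-1)\ge1+4a^2\lambda^2 .$$
By the Cauchy–Schwarz inequality, $Q=(1-R)^2/A-R^2/D\le1/(A-D)\le h$.

**Case 2** $a\le1$ and $0<\lambda<\theta_1$. Put $x=t\lambda$. All factors of $R(\lambda)$ lie in $(0,1)$, so
$$\max\{0,1-\lambda\}\le R\le(1-x)e^{x-\lambda}.$$
The expression $Q=\gamma(1-R)^2/\lambda^2+aR^2/(1-x)$ is convex in $R$, so it is enough to examine the two endpoints. At the lower endpoint it is at most $1-a\lambda$ if $\lambda\le1$, and it equals $\gamma/\lambda^2$ if $\lambda>1$. Both are covered by (3.4).

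At the upper endpoint it equals
$$U(x,\lambda)=\gamma P^2+a(1-x)e^{2x-2\lambda},\qquad P=\frac{1-(1-x)e^{x-\lambda}}{\lambda}\in[0,1/\lambda].$$
We have $U(x,x)=1-ax\le h(x)$, and $U$ is nondecreasing in $x$ for $0\le x\le\min\{\lambda,1/2\}$. If $\lambda\le1/2$, it follows that $U\le1-a\lambda\le h$. If $\lambda>1/2$, we may assume that $x\ge1/2$. Differentiation gives
$$\partial_\lambda U+2U=2\gamma P(1-P)/\lambda .$$
So it suffices to prove
$$\frac{\gamma P(1-P)}{\lambda}\le h+\frac{h'}2=h\left(1-\frac{\lambda}{\lambda^2+\sigma^2}\right)\qquad(\lambda\ge1/2), \tag{3.5}$$
because then $e^{2\lambda}(h-U)$ is nondecreasing in $\lambda\ge x$.

For $\lambda\ge2$ we have $P(1-P)\le\lambda^{-1}(1-\lambda^{-1})$, and (3.5) follows from (3.4). For $1/2\le\lambda\le2$, put $\xi=2\sigma\lambda/(\lambda^2+\sigma^2)\le1$. Since $\lambda/\sigma\in[3/4,4]$, we have $\xi\ge8/17>1/3\ge2\sigma-1$. Thus
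$$4\lambda(h+h'/2)=\xi(2\sigma-\xi)=(2\sigma-1)+(1-\xi)(1+\xi-2\sigma)\ge2\sigma-1\ge\gamma .$$
As $P(1-P)\le1/4$, this proves (3.5).

**Case 3** $a>1$. The preceding cases with $a=1$ show that $1-N\ge\lambda$ for $\lambda\le1/2$, and that $1-N\ge4\lambda^2/(1+4\lambda^2)$ for all $\lambda\ge0$. Now $1-Q=a(1-N)$. For $\lambda\le1/2$, use (3.4). For $\lambda\ge1/2$, use
$$\frac{4a\lambda^2}{1+4\lambda^2}\ge\frac{4a^2\lambda^2}{1+4a^2\lambda^2}=1-h,$$
which is equivalent to $(a-1)(4a\lambda^2-1)\ge0$.

Finally, $4a^2(1-a)\le\beta^2$ means that $\gamma\le\beta^2\sigma^2$. For either form of $Q$, we then have $Q(\theta_i)-\beta^2\sigma^2t_i^2\ge\gamma-\beta^2\sigma^2$ for $i\ge1$. So (3.3) follows from (3.2). ∎

The second family is obtained by Hermite interpolation of $h$, with the first node moved to the left. For $\sigma>0$, write
$$z_i=\sigma t_i,\qquad z=z_1,\qquad y=\sum_{i\ge2}z_i=\sigma-z,\qquad\psi=\sum_{i\ge2}\arctan z_i .$$
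Since $\arctan$ is subadditive on $[0,\infty)$, we have $\arctan y\le\psi\le y$.

**Lemma 3.4** Suppose that $\varphi\ge\arctan z$ and $\Phi:=\varphi+\psi\le\pi/4$. Then there is a function $E\ge0$ on $[0,\infty)$ such that $h-E$ is a polynomial of degree at most $2k-1$, $E(\theta_i)=0$ for $i\ge2$, and
$$E(0)\le\cos^2\varphi\cos2\Phi, \tag{3.6}$$
$$(1+z^2)E(\theta_1)\le(\sin\varphi-z\cos\varphi)^2\,e^{-2y/z}\left(\cos2\Phi+\frac{\sin2\Phi}{z}\right). \tag{3.7}$$

**Proof** Let $S(\lambda)=(1-\lambda\tan\varphi/\sigma)\prod_{i\ge2}(1-t_i\lambda)$. With $\mathrm i$ the imaginary unit, $S(\mathrm i\sigma)$ has argument $-\Phi$ and modulus at least $1/\cos\varphi$. Define
$$E(\lambda)=\frac{S(\lambda)^2}{|S(\mathrm i\sigma)|^2}\cdot\frac{\sigma^2\cos2\Phi+\sigma\lambda\sin2\Phi}{\lambda^2+\sigma^2}.$$
This is nonnegative on $[0,\infty)$ because $\Phi\le\pi/4$. The polynomial $(\lambda^2+\sigma^2)E$ has degree at most $2k+1$ and equals $\sigma^2$ at $\pm\mathrm i\sigma$. Hence $h-E$ is a polynomial of degree at most $2k-1$. The other claims follow by substitution, using $\prod_{i\ge2}(1-z_i/z)^2\le e^{-2y/z}$. ∎

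**Lemma 3.5** If $0<u\le1/2$ and $\beta\ge1-u/2$, then
$$\rho(v)^2\ge2u\big(1-\beta(1-w)\big)-u^2. \tag{3.8}$$

**Proof** Put $\mu=1-u$ and $c=u^2-2u(1-\beta)\ge0$. The right side of (3.8) equals $(1-\mu^2)w-c(1-w)$. By Lemma 3.2, it suffices to find $\sigma$ and a minorant $Q$ with
$$Q(0)-\beta^2\sigma^2\ge1-\mu^2,\qquad Q(\theta_i)-\beta^2z_i^2\ge-c\quad(i\ge1). \tag{3.9}$$

Define
$$\sigma_*=\mu/\beta\in[\tfrac12,1),\qquad\varphi_*=\arcsin\sqrt u,\qquad z_*=\sigma_*\tan\varphi_*=\sqrt{u\mu}/\beta,\qquad\kappa=1-2u+2\beta .$$
Note that $\kappa\ge2\beta\ge1$. For $Q=h-E$, the second condition in (3.9) reads $(1+z_i^2)E(\theta_i)\le F(z_i)$, where
$$F(x)=x^2+(1+x^2)(c-\beta^2x^2).$$
The function $F$ is concave in $x^2$ and $F(0)\ge0$. Expansion gives $F(z_*)=u\kappa(1-\sigma_*)^2$. Hence $F(x)\ge F(z_*)x^2/z_*^2\ge0$ on $[0,z_*]$. So, when $z\le z_*$, the minorant of Lemma 3.4 satisfies (3.9) provided that
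$$E(0)+\beta^2\sigma^2\le\mu^2, \tag{3.10}$$
$$(1+z^2)E(\theta_1)\le u\kappa(1-\sigma_*)^2z^2/z_*^2. \tag{3.11}$$

Let $\sigma$ be the largest number such that
$$\arctan z+\psi\le\pi/4,\qquad z\le z_*,\qquad\sigma\le\sigma_* .$$
At least one of these is an equality. Observe that (3.10) holds whenever $\Phi=\pi/4$, since then $E(0)=0$.

**Case 1** $\arctan z+\psi=\pi/4$. Take $\varphi=\arctan z$. Then $\Phi=\pi/4$ and $E(\theta_1)=0$, so (3.10) and (3.11) hold.

**Case 2** $z=z_*$. Take $\varphi=\min\{\varphi_*,\pi/4-\psi\}$, which is at least $\arctan z$. Then
$$0\le\sin\varphi-z\cos\varphi\le\sin\varphi_*-z_*\cos\varphi_*=\sqrt u\,(1-\sigma_*).$$
Also $\varphi_*\le\Phi\le\varphi_*+y$, so $\cos2\Phi\le1-2u$ and $\sin2\Phi\le2\beta z+2y$. The last factor in (3.7) is therefore at most $\kappa+2y/z\le\kappa e^{2y/z}$. This proves (3.11).

It remains to prove (3.10) when $\Phi<\pi/4$, in which case $\varphi=\varphi_*$. Put $\bar z=\beta z=\sqrt{u\mu}$ and $\bar y=\beta y\le y$, so that $\bar z+\bar y=\beta\sigma\le\mu$. From $\Phi\ge\varphi_*+\arctan\bar y$ and (3.6), we get
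$$E(0)\le\mu-2\mu\sin^2\Phi\le\mu-\frac{2(\bar z+\mu\bar y)^2}{1+\bar y^2}.$$
As $\mu-\mu^2=\bar z^2$, it is enough to show that the following quantity is nonnegative:
$$2(\bar z+\mu\bar y)^2-(1+\bar y^2)\big(\bar z^2+(\bar z+\bar y)^2\big)=\bar y\Big[2\bar z(1-2u)-\bar y\big(1-2\mu^2+\bar z^2+(\bar z+\bar y)^2\big)\Big].$$
We have $1-2\mu^2+\bar z^2+(\bar z+\bar y)^2\le1-\mu^2+u\mu\le3u$, and
$$\bar y\le\mu-\bar z=\frac{\sqrt\mu\,(1-2u)}{\sqrt\mu+\sqrt u}\le\frac{\bar z(1-2u)}{2u}.$$
So the square bracket is at least $\bar z(1-2u)/2\ge0$.

**Case 3** $\sigma=\sigma_*\ge2/3$. Take $\varphi=\pi/4-\psi$, so that (3.10) holds. Since $\tan\psi\ge y$, $zy=\sigma^2t(1-t)$ and $\sigma^2\ge1-\sigma$, we have
$$0\le\sqrt2(\sin\varphi-z\cos\varphi)=\cos\psi\,\big(1-z-(1+z)\tan\psi\big)\le1-\sigma-zy\le(1-\sigma)(1-t+t^2).$$
With $Y=y/z=1/t-1$, Formula (3.7) gives
$$(1+z^2)E(\theta_1)\le\frac{(1-\sigma)^2t^2}{2\sigma}\cdot\frac{(1+Y+Y^2)^2}{(1+Y)e^{2Y}}\le\frac{(1-\sigma)^2t^2}{2\sigma}.$$
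The last step follows by comparing Taylor coefficients, since $(1+Y)e^{2Y}\ge1+3Y+4Y^2+\frac{10}3Y^3+2Y^4$. The right side of (3.11) is $\mu\kappa(1-\sigma)^2t^2$, and $\mu\kappa\ge2\mu\beta=2\mu^2/\sigma\ge1/(2\sigma)$. So (3.11) holds.

**Case 4** $\sigma=\sigma_*<2/3$. Here we use the minorant of Lemma 3.3 with $a=1/(2\sigma)\in(3/4,1]$. The first condition in (3.9) holds with equality. For $i\ge1$,
$$Q(\theta_i)-\beta^2z_i^2=-t_i^2(\mu^2-1+a),$$
where $\mu^2-1+a\ge0$ and $t_i^2\le z_*^2/\sigma_*^2=u/\mu$. Using $\beta=2a\mu$, we obtain
$$c-\frac u\mu(\mu^2-1+a)=\frac{u(2\mu-1)}{\mu}\big(a(2\mu+1)-1-\mu\big)\ge0,$$
because $a\ge3/4$ and $\mu\ge1/2$. Thus (3.9) holds. ∎

We now combine (3.3) and (3.8). Define the continuous, strictly decreasing function
$$\Gamma(X)=\begin{cases}1-3(X/4)^{2/3},&0\le X\le1/2,\\(1-X)^2,&1/2\le X\le1.\end{cases}$$
Define $a_\beta$ and $W_\beta$ as follows.

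- For $3/4\le\beta\le1$, let $a_\beta=4\beta(1-\beta)$ and $W_\beta=1/\beta-1$.
- For $0<\beta\le3/4$, let $a_\beta$ be the root of $4a^2(1-a)=\beta^2$ in $[3/4,1)$, and let $W_\beta=3-2/a_\beta$.

Then $a_\beta$ is strictly decreasing in $\beta$. The number $\beta(1-W_\beta)$ equals $2\beta-1\ge1/2$ in the first range, and $4(1-a_\beta)^{3/2}\le1/2$ in the second. In both ranges $\Gamma(\beta(1-W_\beta))=a_\beta W_\beta$. So the function
$$\Psi_\beta(w)=\begin{cases}a_\beta w,&0\le w\le W_\beta,\\ \Gamma\big(\beta(1-w)\big),&W_\beta\le w\le1,\end{cases}$$
is continuous and increasing.

**Theorem 3.1** Suppose that Assumption 2.1 holds, $s\ne0$ lies on the CR path, and $0<\beta\le1$. Then every $v\in R^n$ with $\|v\|\le\beta\|s\|$ satisfies
$$\rho(v)^2\ge\Psi_\beta\big(\rho(s)^2\big)\qquad\text{and}\qquad\rho(v)^2\ge a_\beta\,\rho(s)^2. \tag{3.12}$$

**Proof** By Lemma 3.1, it is enough to prove both inequalities with $w$ in place of $\rho(s)^2$.

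The inequality $\rho(v)^2\ge a_\beta w$ is (3.3) with $a=a_\beta$ if $\beta\le3/4$. It is (3.8) with $u=2(1-\beta)$ if $3/4\le\beta<1$, and it is trivial if $\beta=1$. This also proves the first inequality for $w\le W_\beta$.

Now let $w>W_\beta$ and $X=\beta(1-w)$. If $X>1/2$, then $\beta>3/4$, and $u=1-X$ satisfies $2(1-\beta)<u<1/2$. Lemma 3.5 gives $\rho(v)^2\ge u^2=\Gamma(X)$.

If $X\le1/2$, define $a$ by
$$a^3=\frac{\beta^2}{2(1-w)}=\frac{\beta^3}{2X}. \tag{3.13}$$
For $\beta\ge3/4$ we have $a\ge\beta\ge3/4$, and so $4a^2(1-a)\le9/16\le\beta^2$. For $\beta\le3/4$, the inequality $w\ge W_\beta$ gives $a\ge a_\beta$, and again $4a^2(1-a)\le\beta^2$. Thus (3.3) applies, and its right side is $1-3\beta^2/(4a^2)=\Gamma(X)$. ∎

## 4 Sharpness and guarantees for the trial step

**Theorem 4.1** Let $0<\beta\le1$ and $0<w<1$. There is a sequence of positive definite problems of dimension at most four, with vectors $v$, such that Algorithm 2.1 with $\eta=0$ returns $s_1$ or $s_2$ as a boundary step $s$, and
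$$\|v\|=\beta\|s\|,\qquad\rho(s)^2\to w,\qquad\rho(v)^2\to\Psi_\beta(w).$$

**Proof** **Case 1** $w\ge W_\beta$. Put $X=\beta(1-w)$. If $X\ge1/2$, take $q=1$ and $\ell=1-w$. If $X<1/2$, take $\ell=1/(2a)\le2/3$, with $a$ given by (3.13), and $q=4\beta^2\ell^2=(2X)^{2/3}$. In both cases $0<\ell<1$, $0<q\le1$ and $q\ell=1-w$. Let
$$B=\mathrm{diag}\Big(\varepsilon,\ \ell,\ \sqrt{q\ell(1-\ell)}/\varepsilon\Big),\qquad g=-\big(\sqrt{1-q},\ \sqrt q,\ \varepsilon\big)^T,\qquad\Delta=\|s_1\| .$$
As $\varepsilon\to0$, both $g^TBg$ and $\|Bg\|^2$ tend to $q\ell$. Hence $\|s_1\|\to1$ and $\rho(s_1)^2\to1-q\ell=w$. For $v=\beta\Delta(0,1,0)^T$, we get
$$\rho(v)^2\to1-q+(\sqrt q-\beta\ell)^2=\Gamma(X).$$

**Case 2** $w<W_\beta$. Take an instance $(B',g',v')$ from Case 1 for the level $W_\beta$, with first iterate $s_1'=-\alpha'g'$. Let
$$B=\mathrm{diag}(B',M),\qquad g=(g',\omega),\qquad\omega^2=(W_\beta/w-1)\|g'\|^2 .$$
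Parametrize the residual polynomials $1-A\lambda+D\lambda^2$ by $A$ and by their value $b$ at $M$. Then $D=(b-1+AM)/M^2$, and the residual is $(g'-AB'g'+DB'^2g',\ b\omega)$.

As $M\to\infty$, this linear least squares problem in $(A,b)$ converges to a problem of full rank with solution $(\alpha',0)$. Therefore $s_2\to(s_1',0)$ and $\rho(s_2)^2\to(w/W_\beta)\rho'(s_1')^2$, where $\rho'$ refers to $(B',g')$. Also $s_1\to0$, so the algorithm with $\Delta=\|s_2\|$ returns $s_2$ for large $M$.

Take $v=(c_Mv',-\omega/M)$, with $c_M\to1$ chosen so that $\|v\|=\beta\|s_2\|$. Then $\rho(v)^2\to(w/W_\beta)\rho'(v')^2$. Letting $M\to\infty$ first and then $\varepsilon\to0$ gives the limits $w$ and $a_\beta w$. ∎

**Remark 4.1** In these examples $s$ minimizes the residual over the Krylov subspace already generated. No other choice of step from that subspace could improve the bound.

Sufficient decrease for truncated CR is known [10]. We include a short proof with an explicit constant.

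**Lemma 4.1** The step returned by Algorithm 2.1 satisfies (1.3) with $\delta=1/2$.

**Proof** The inequality is invariant under the scalings of Section 3, with $\Delta$ scaled like $s$. By (3.1),
$$2\big(m(0)-m(s)\big)=L(2p-\lambda p^2)=2w+\sum_{i\ge1}w_it_i\ge1/\theta_k .$$
If $s=s_k$, then $\theta_k\le\|B\|$, so $m(0)-m(s_k)\ge\|g\|^2/(2\|B\|)$ for every $k\ge1$. By convexity of $m$, the same bound holds between two nonzero iterates. The remaining possibility is a boundary step on the first segment. There $k=1$ and $1/\theta_1=\|s\|=\Delta$. ∎

**Theorem 4.2** Suppose that Assumption 2.1 holds. Let $\rho_*$ be the smallest relative residual in the ball of radius $\Delta$, and let $\chi$ and $C$ be given by (1.4).

(i) Algorithm 2.1 with radius $\Delta$ returns a step with
$$\rho(s)\le\max\big\{\eta,\sqrt{\chi(\rho_*)}\big\}.$$
For $\eta=0$ and $0<\zeta<1$, the supremum of $\rho(s)^2$ over all positive definite problems with $\rho_*\le\zeta$ equals $\chi(\zeta)$.

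(ii) For $\tau>1$, Algorithm 2.1 with radius $C(\tau)\Delta$ returns a step with
$$\rho(s)\le\max\{\eta,\tau\rho_*\}.$$
For $\eta=0$, no factor in $[1,C(\tau))$ has this property for all positive definite problems.

**Proof** A step returned in Step 3 has $\rho(s)\le\eta$. Suppose that $s$ is returned in Step 2, and let $v$ attain $\rho_*$.

(i) Theorem 3.1 with $\beta=1$ gives $\rho_*^2\ge\Gamma(1-\rho(s)^2)$. Since $\Gamma$ is strictly decreasing and $\Gamma(1-\chi(\zeta))=\zeta^2$, we obtain $\rho(s)^2\le\chi(\rho_*)$. For the supremum, apply Theorem 4.1 with $\beta=1$ and $w=\chi(\zeta')$, where $0<\zeta'<\zeta$, and let $\zeta'\uparrow\zeta$.

(ii) Solving $a_\beta=\tau^{-2}$ gives $\beta=1/C(\tau)$. So the bound is the second inequality in (3.12). If $1\le C'<C(\tau)$ and $\beta=1/C'$, then $a_\beta<\tau^{-2}$. Since $\Psi_\beta(w)/w\to a_\beta$ as $w\to0$, Theorem 4.1 gives a problem with $\|s\|=C'\|v\|$ and $\rho(s)>\tau\rho(v)$. Take $\Delta=\|v\|$. ∎

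We can now answer the question about the trial step of [1].

**Corollary 4.1** Suppose that Assumption 2.1 holds and some step in the ball satisfies (1.2) with $\zeta\in(0,1)$. Then Algorithm 2.1 with $\eta=\zeta$ returns a step in the ball that satisfies (1.2) with the constant $\sqrt{\chi(\zeta)}<1$, and (1.3) with $\delta=1/2$.

**Proof** The function $\chi$ is increasing, and $\zeta^2\le\chi(\zeta)<1$. Apply Theorem 4.2(i) and Lemma 4.1. ∎

**Remark 4.2** A failure of the residual test is also informative. If $0<\zeta\le1/\sqrt2$ and the boundary step violates (1.2), then Theorem 3.1 certifies that $\rho_*>\zeta^2$.

**Remark 4.3** Theorem 3.1 also gives the best stability constant for the discrepancy principle on the CR path. Suppose that $\|Bv+g\|\le\epsilon$, where $\epsilon>0$ is a noise level, and let $\tau>1$. Then every point of the path with $\|Bs+g\|\ge\tau\epsilon$ satisfies $\|s\|\le C(\tau)\|v\|$. Otherwise (3.12) would apply with some $\beta<1/C(\tau)$, for which $a_\beta\tau^2>1$. The examples in Theorem 4.2(ii) show that $C(\tau)$ cannot be lowered.

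## 5 Numerical values and examples

Table 1 lists values of the formulae in (1.4), rounded to three decimals.

**Table 1** Worst-case constants for truncated CR

| $\rho_*$ | Residual bound $\sqrt{\chi(\rho_*)}$ at the same radius | $\tau$ | Radius factor $C(\tau)$ for residual $\tau\rho_*$ |
|---|---|---|---|
| 0.01 | 0.100 | 1.01 | 3.634 |
| 0.10 | 0.316 | 1.1 | 1.452 |
| 0.50 | 0.707 | 1.5 | 1.146 |
| 0.80 | 0.913 | 2 | 1.072 |
| 0.90 | 0.968 | 10 | 1.003 |

At the same radius, the residual can be as large as $\sqrt{\rho_*}$. A radius only 7.2% larger already brings it within a factor of two of $\rho_*$. The following examples show the role of the solver and of positive definiteness.

**Example 5.1** (Truncated conjugate gradients and dogleg). Let
$$B=\mathrm{diag}(1,\varepsilon^{-3}),\qquad g=-(1,\varepsilon^2)^T,\qquad\Delta=1/(1+\varepsilon).$$
The minimizer of $m$ along $-g$ has norm $(1+\varepsilon^4)^{3/2}/(1+\varepsilon)>\Delta$. So both methods return $s=-\Delta g/\|g\|$, and $\rho(s)\sim1/\varepsilon$ as $\varepsilon\to0$. But $v=(\Delta,0)^T$ has $\rho(v)\sim\varepsilon$. Thus $\rho_*\to0$ while $\rho(s)\to\infty$.

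**Example 5.2** (The exact solution of (1.1)). For $0<\varepsilon<1$, let
$$B=\mathrm{diag}(\varepsilon^4,1),\qquad g=-(2\varepsilon^3,1)^T,\qquad s=-(B+\varepsilon^2I)^{-1}g=\frac{(2\varepsilon,1)^T}{1+\varepsilon^2}.$$
Then $s$ solves (1.1) for $\Delta=\|s\|>1$, and $\|Bs+g\|=\varepsilon^2\Delta$. The feasible vector $(0,1)^T$ has residual norm $2\varepsilon^3$. So even the exact solution does not come within a constant factor of $\rho_*$.

**Example 5.3** (Negative curvature). If $B=-I$, then $m(s)-m(0)=\frac12\|g\|^2(1-\rho(s)^2)$. Every step satisfying (1.2) increases the model and violates (1.3). Hence no solver can have the property in Corollary 4.1 for all symmetric matrices.
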